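# THE JACOBIAN CONSISTENCY OF A SMOOTHED GENERALIZED FISCHER–BURMEISTER FUNCTION ON SYMMETRIC CONES, WITH CRITERIA FOR BOULIGAND AND JOINT CONSISTENCY

Claude

*Autonomous unpublished manuscript*

**Abstract:** The smoothed generalized Fischer–Burmeister function with exponent $p$ is known to be Jacobian consistent on second-order cones for $1<p<4$. We prove this for every symmetric cone and every $p>1$, the generalized Jacobian being the convex hull of the B-subdifferential. On an irreducible cone of rank $r$ we obtain two stronger properties. First, the limit of the smoothed Jacobians at $(x,y)$ belongs to the B-subdifferential itself if and only if $(x,y)$ is a point of differentiability, or $p<2$ and $(x,y)\ne(0,0)$. Second, for $1<p<2$, consistency persists when the point moves together with the smoothing parameter, provided $\operatorname{rank}x+\operatorname{rank}y\ge r-1$. For $p$ close to $1$, this second property fails at the origin for second-order cones of dimension at least three. We also compute the exact distance from the smoothed Jacobian to the generalized Jacobian.

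**Key words:** *symmetric cone complementarity problem, generalized Fischer–Burmeister function, smoothing function, Jacobian consistency, B-subdifferential*

**Mathematics Subject Classification:** *90C33, 49J52, 17C20*

## 1 Introduction

Let $V$ be a Euclidean Jordan algebra with unit $e$ and cone of squares $K$. Given a continuously differentiable map $F:V\times V\times R^l\to V\times R^l$, the symmetric cone complementarity problem asks for $(x,y,\zeta)$ with
$$x\in K,\quad y\in K,\quad \langle x,y\rangle=0,\quad F(x,y,\zeta)=0. \tag{1.1}$$
Nonlinear, second-order cone (SOC) and semidefinite complementarity problems all have this form.

Smoothing methods replace a nonsmooth reformulation of (1.1) by smooth equations that depend on a parameter $t>0$. Chen, Qi and Sun [7] based their superlinear convergence analysis on Jacobian consistency, which requires the smoothed Jacobians to approach the generalized Jacobian as $t\downarrow0$. For the natural residual, this property was proved by Hayashi, Yamashita and Fukushima [11] on SOCs and by Kong, Sun and Xiu [13] on symmetric cones. Ogasawara and Narushima [14] proved it for the Fischer–Burmeister (FB) function on SOCs, and Chi, Wan and Hao [8] for a one-parametric family containing that function.

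The generalized FB function and its smoothing are, for $p>1$ and $t>0$,
$$\phi_p(x,y)=(|x|^p+|y|^p)^{1/p}-x-y,\qquad \phi_{p,t}(x,y)=(|x|^p+|y|^p+t^pe)^{1/p}-x-y. \tag{1.2}$$
The function $\phi_p$ was studied on SOCs by Pan, Kum, Lim and Chen [15], and on symmetric cones, for integer $p$, by Zhang and Gao [17]. Chen, Pan and Lin [5] treated smoothing in the scalar case. The work closest to ours is that of Chi, Wan and Zhu [9]. For SOCs and $1<p<4$, they showed that the limit of $\phi_{p,t}'(x,y)$ is the midpoint of two elements of the B-subdifferential $\partial_B\phi_p(x,y)$, and they bounded the distance to its convex hull.

Their theorem raises three questions. (i) Are the restrictions on the cone and on $p$ needed? (ii) Is the convex hull needed? (iii) May the point move while $t\downarrow0$, as the iterates of an algorithm do? The property in (iii) is the vector-valued counterpart of the gradient consistency used in nonsmooth minimization [4, 6]. We call it joint consistency.

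Our results are as follows. Here $V$ is simple of rank $r$, and $w=|x|^p+|y|^p$. They apply block by block to products of cones.

- For every $p>1$, Jacobian consistency holds at every point (Theorem 4.2).
- The limit of $\phi_{p,t}'(x,y)$ lies in $\partial_B\phi_p(x,y)$ if and only if $w\in\operatorname{int}K$, or $1<p<2$ and $(x,y)\ne(0,0)$ (Theorem 4.5).
- For $1<p<2$, joint consistency holds if $\operatorname{rank}x+\operatorname{rank}y\ge r-1$. It holds with $\partial_B\phi_p$ if this sum is at least $r$ (Theorem 5.4). The bound $r-1$ cannot in general be replaced by $r-2$ (Theorem 5.6).
- For every $p>1$, the distance estimated in [9] is given by an exact formula (Theorem 6.1).

The first result extends the midpoint argument of [9, 14]. The second and third are, to our knowledge, new even for SOCs. They rely on a feature of the range $p<2$: a small rotation of $x$ relative to $y$ can create new eigenvalues of $w$ while hardly changing the limiting Jacobian.

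Section 2 collects background, and Section 3 computes and bounds the Jacobians. Sections 4 and 5 treat consistency at a fixed point and at a moving point. Section 6 evaluates the distance, and Section 7 concludes.

We write $q=p/(p-1)$. Operators carry the operator norm, and $B^\dagger$ is the Moore–Penrose inverse of $B$. The symbol $\preceq$ denotes both the order defined by $K$ and the semidefinite order of operators. The letter $C$ denotes constants depending only on $V$ and $p$.

## 2 Preliminaries

**Definition 2.1.** For a continuous map $\varphi$, the set $\partial_B\varphi(\xi)$ consists of all finite limits of $\varphi'(\xi_k)$, where $\xi_k\to\xi$ and $\varphi$ is differentiable at $\xi_k$. We put $\partial\varphi(\xi)=\operatorname{conv}\partial_B\varphi(\xi)$.

For locally Lipschitz $\varphi$, the set $\partial\varphi$ is Clarke's generalized Jacobian.

**Definition 2.2.** A smoothing $\varphi_t$ of $\varphi$ is *Jacobian consistent* at $\xi$ if $\operatorname{dist}(\varphi_t'(\xi),\partial\varphi(\xi))\to0$ as $t\downarrow0$. It is *jointly Jacobian consistent* at $\xi$ if $\operatorname{dist}(\varphi_t'(\xi'),\partial\varphi(\xi))\to0$ as $\xi'\to\xi$ and $t\downarrow0$. Replacing $\partial$ by $\partial_B$ defines *Bouligand consistency* and *joint Bouligand consistency*.

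The functions (1.2) act separately on the simple summands of $V$, and their subdifferentials are the corresponding products. **We therefore assume that $V$ is simple of rank $r$**, with inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. The SOC $K^n$, $n\ge3$, has rank $2$, and its trace inner product is twice the Euclidean one.

Let $L(x)h=x\circ h$ and $P(x)=2L(x)^2-L(x^2)$. We use the following standard facts [10, 12, 16].

**(F1)** Each $x$ can be written as $\sum\lambda_ic_i$ with a Jordan frame $c_1,\dots,c_r$. The Peirce projections $P_{ii}=P(c_i)$ and $P_{ij}=4L(c_i)L(c_j)$, $i<j$, are nonzero and mutually orthogonal, and their sum is $I$. On the range of $P_{ij}$, the operators $L(x)$ and $P(x)$ act as $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$. The *support* of $x$ is the sum of the $c_i$ with $\lambda_i\ne0$.

**(F2)** The ordered eigenvalues are monotone for $\preceq$ and 1-Lipschitz. If $0\preceq a\preceq b$, then the support of $b$ dominates that of $a$. A sum of $j$ rank-one elements of $K$ has rank at most $j$.

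**(F3)** We have $P(h)K\subset K$ and $P(P(a)b)=P(a)P(b)P(a)$. For $h\in K$, the map $P(h)$ does not increase the rank of elements of $K$. For a primitive idempotent $f$, we have $P(f)a=\langle f,a\rangle f$.

**(F4)** The identity component $\mathcal G$ of the automorphism group of $V$ is a connected Lie group acting transitively on the primitive idempotents.

**(F5)** If $g$ is continuously differentiable, so is $x\mapsto\sum g(\lambda_i)c_i$. Its derivative is $\sum_{i\le j}g[\lambda_i,\lambda_j]P_{ij}$, where $g[\cdot,\cdot]$ is the divided difference.

The definition of $P$ gives
$$\langle h,P(a)h\rangle=2\|a\circ h\|^2-\langle a^2,h^2\rangle=\langle a,P(h)a\rangle. \tag{2.1}$$
Hence $0\preceq a\preceq b$ implies $P(a)\preceq P(b)$, because $\langle h,(P(b)-P(a))h\rangle=\langle b-a,P(h)(b+a)\rangle\ge0$. We also use the Löwner–Heinz inequality [2]: for operators, $0\preceq B\preceq B'$ implies $B^\alpha\preceq B'^\alpha$ when $0<\alpha\le1$.

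## 3 Smoothing Function

Put $g(s)=|s|^p$ and $G(s)=s^{1/p}$. For $x=\sum\lambda_ic_i$, define
$$A(x)=\sum_{i\le j}g[\lambda_i,\lambda_j]P_{ij},\qquad M(x,y)=[A(x),A(y)]:V\times V\to V.$$
For $u\in K$ with eigenvalues $\mu_i$ and Peirce projections $Q_{ij}$, define
$$D(u)=A(u^{1/p})^\dagger=\sum_{i\le j,\ \mu_i+\mu_j>0}G[\mu_i,\mu_j]Q_{ij}.$$
Finally, for $t\ge0$, let
$$w=w(x,y)=|x|^p+|y|^p,\qquad z_t=(w+t^pe)^{1/p},\qquad J_t(x,y)=D(w+t^pe)M(x,y),$$
and write $z=z_0$. Since $\phi_{p,t}=z_t-x-y$, it suffices to study $z_t$ and $z$.

Let $c$ be the support of $w$, and put $c_0=e-c$ and $P_0=P(c_0)$. Then $P_0$ is the projection onto $\ker A(z)$. By (F2), the supports of $x$ and $y$ lie under $c$, so
$$P_0A(x)=A(x)P_0=0,\qquad P_0A(y)=A(y)P_0=0. \tag{3.1}$$

**Theorem 3.1.** *Let $p>1$ and $t>0$.*

(i) *The map $z_t$ is continuously differentiable, with derivative $J_t$. The map $z$ is differentiable at $(x,y)$ if and only if $w\in\operatorname{int}K$, and then $z'(x,y)=J_0(x,y)$.*

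(ii) *Let $z$ have eigenvalues $\sigma_i$ and Peirce projections $Q_{ij}$. Let $\varepsilon_{ij}$ be the mean value, between $\sigma_i$ and $\sigma_j$, of the decreasing function $\chi_t(s)=1-(1+t^p/s^p)^{-1/q}$. Then $P_0J_t=P_0J_0=0$ and*
$$J_0-J_t=E_tJ_0,\qquad E_t=\sum_{i\le j,\ \sigma_i+\sigma_j>0}\varepsilon_{ij}Q_{ij}. \tag{3.2}$$
*In particular, $J_t(x,y)\to J_0(x,y)$ as $t\downarrow0$.*

*Proof.* (i) The derivatives come from (F5) and the chain rule. If $c_0\ne0$, then $z(x+\varepsilon c_0,y)=z(x,y)+|\varepsilon|c_0$, so $z$ is not differentiable at $(x,y)$.

(ii) The operator $D(w+t^pe)$ commutes with $P_0$, so $P_0J_t=P_0J_0=0$ by (3.1). Also $M=A(z)J_0$, whence $J_t=D(w+t^pe)A(z)J_0$. If $\sigma_i+\sigma_j>0$, the operator $D(w+t^pe)A(z)$ acts on the range of $Q_{ij}$ as the divided difference of $s\mapsto(s^p+t^p)^{1/p}$ at $\sigma_i,\sigma_j$. That function has derivative $1-\chi_t$, which proves (3.2). Dominated convergence gives $E_t\to0$. □

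**Lemma 3.2.** *Let $1<p\le2$, $x=\sum\lambda_ic_i$ and $|x|^p\preceq u$. Put $a_{ij}=\max(|\lambda_i|,|\lambda_j|)$. Then*

(i) $\|D(u)A(x)\|\le2\sqrt2$;

(ii) $\|D(u)^sP_{ij}\|\le\sqrt2\,a_{ij}^{-s(p-1)}$ *whenever $a_{ij}>0$ and $1\le s\le q/2$.*

*Proof.* Concavity gives $G[\mu,\mu']\le\max(\mu,\mu')^{-1/q}$. Since $D(u)$ and $L(u)$ have the same Peirce projections,
$$D(u)^sL(u)^{2s/q}D(u)^s\preceq I. \tag{3.3}$$
Next, $a_{ij}^pP_{ij}\preceq2L(|x|^p)\preceq2L(u)$. The Löwner–Heinz inequality gives $a_{ij}^{2s(p-1)}P_{ij}\preceq2L(u)^{2s/q}$, and (ii) follows from (3.3).

Similarly, $|g[\lambda_i,\lambda_j]|\le pa_{ij}^{p-1}$ gives $A(x)^2\preceq p^2(2L(|x|^p))^{2/q}\preceq8L(u)^{2/q}$. Now (3.3) with $s=1$ proves (i). □

**Remark.** For $p\le2$, the lemma gives $\|J_t\|\le4$ for all $t\ge0$, so $\phi_p$ is Lipschitz. For $p>2$ this fails already on $K^3$. Take primitive idempotents $a,b$ with $\langle a,b\rangle=\cos^2\theta$, a familiar test pair for power means [1]. Then $\|a-b\|=O(\theta)$ and $z(a,a)$ is singular. However, the least eigenvalue of $z(a,b)$ is $(1-\cos\theta)^{1/p}$, which has order $\theta^{2/p}$. Thus for $p>2$ the theorem of [9], like ours, must be read with Definition 2.1.

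## 4 Jacobian Consistency

We first locate $J_0$ in $\partial z$, and then determine when it lies in $\partial_Bz$.

**Lemma 4.1.** *Let $p>1$. Then $J_0(x,y)\pm[P_0,0]\in\partial_Bz(x,y)$. Moreover, every $W\in\partial z(x,y)$ satisfies $(I-P_0)W=J_0(x,y)$.*

*Proof.* For $\varepsilon>0$, the element $w(x\pm\varepsilon c_0,y)=w+\varepsilon^pc_0$ lies in $\operatorname{int}K$. The operators $D(w+\varepsilon^pc_0)$, $A(x\pm\varepsilon c_0)$ and $A(y)$ commute with $P_0$. On the range of $P_0$ they act as $\varepsilon^{1-p}/p$, $\pm p\varepsilon^{p-1}$ and $0$. On its orthogonal complement they converge to $D(w)$, $A(x)$ and $A(y)$ as $\varepsilon\downarrow0$. This proves the first assertion.

At every point of differentiability we have $A(z)z'=M$. Taking limits and convex combinations gives $A(z)W=M(x,y)$. Now multiply by $D(w)$ and use $D(w)A(z)=I-P_0$. □

**Theorem 4.2.** *For every $p>1$, we have $J_0(x,y)\in\partial z(x,y)$ at every point. Hence $\phi_{p,t}$ is Jacobian consistent everywhere.*

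*Proof.* Average the two elements in Lemma 4.1 and apply Theorem 3.1(ii). □

Given a sequence $x_k\to x$, order the eigenvalues of $x_k$ by decreasing absolute value. Let $x_k^\flat$ be the sum of the last $r-\operatorname{rank}x$ terms in its spectral decomposition. Then $x_k^\flat\to0$, and the other eigenvalues eventually stay away from zero. The next lemma says that, for $p<2$, only these vanishing parts can cause a jump in the Jacobian.

**Lemma 4.3.** *Let $1<p<2$, $(x_k,y_k)\to(x,y)$ and $u_k\to w(x,y)$, with $w(x_k,y_k)\preceq u_k$. Then*
$$D(u_k)M(x_k,y_k)=J_0(x,y)+D(u_k)M(x_k^\flat,y_k^\flat)+o(1).$$

*Proof.* The positive semidefinite operators $B_k=A(u_k^{1/p})$ converge to $A(z)$. Let $Z_k$ be the spectral projection of $B_k$ for the eigenvalues that tend to zero. Then $(I-Z_k)D(u_k)\to D(w)$. Since $M(x_k^\flat,y_k^\flat)\to0$,
$$(I-Z_k)D(u_k)\big(M(x_k,y_k)-M(x_k^\flat,y_k^\flat)\big)\to J_0(x,y).$$
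The difference $A(x_k)-A(x_k^\flat)$ is a combination, with bounded coefficients, of those Peirce projections $P_{ij}$ of $x_k$ for which $a_{ij}$ stays away from zero. For these, Lemma 3.2(ii) and $q>2$ give
$$\|Z_kD(u_k)P_{ij}\|\le\|Z_kB_k^{q/2-1}\|\,\|D(u_k)^{q/2}P_{ij}\|\to0.$$
The same argument applies to $y_k$. □

For $p\ge2$ there is an obstruction instead.

**Lemma 4.4.** *Let $p\ge2$. There is $\kappa>0$ such that $\|J_0(x,y)^*f\|\ge\kappa$ whenever $w\in\operatorname{int}K$ and $f$ belongs to a Jordan frame of $w$.*

*Proof.* Write $x=\sum\lambda_ic_i$ and $\pi_i=\langle f,c_i\rangle$. The $\pi_i$ are nonnegative with sum one. By (2.1) and (F3), $\langle f,P(a)f\rangle=\langle a,f\rangle^2$ for every $a$. Comparing coefficients for $a=\sum a_ic_i$ gives $\|P_{ii}f\|^2=\pi_i^2$ and $\|P_{ij}f\|^2=2\pi_i\pi_j$. Therefore
$$\|A(x)f\|^2=\sum_{i,j}\pi_i\pi_j\,g[\lambda_i,\lambda_j]^2.$$
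The continuous homogeneous function $g[\alpha,\alpha]^2+g[\alpha,\beta]^2$ vanishes only at the origin. It is therefore at least $\kappa_1|\beta|^{2p-2}$ for some $\kappa_1>0$. Renumber so that $\pi_1\ge1/r$. Then
$$2r^2\|A(x)f\|^2\ge\sum_j\pi_j\big(g[\lambda_1,\lambda_1]^2+g[\lambda_1,\lambda_j]^2\big)\ge\kappa_1\sum_j\pi_j|\lambda_j|^{2p-2}\ge\kappa_1\langle f,|x|^p\rangle^{2/q}.$$
The last step is Jensen's inequality, with $2/q\ge1$. The same bound holds for $y$.

Let $\mu=\langle f,w\rangle$. Then $J_0^*f=p^{-1}\mu^{-1/q}(A(x)f,A(y)f)$. One of $\langle f,|x|^p\rangle$ and $\langle f,|y|^p\rangle$ is at least $\mu/2$, which completes the proof. □

**Theorem 4.5.** *Let $p>1$. The function $\phi_{p,t}$ is Bouligand consistent at $(x,y)$ if and only if*

(a) *$w(x,y)\in\operatorname{int}K$, or*

(b) *$p<2$ and $(x,y)\ne(0,0)$.*

*Proof.* The set $\partial_Bz(x,y)$ is closed, so Bouligand consistency means $J_0(x,y)\in\partial_Bz(x,y)$. This is clear in case (a).

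*Sufficiency of (b).* We use two continuity properties of $J_0$.

1. It is continuous on each set where $\operatorname{rank}w$ is constant. Along a convergent sequence in such a set, the positive eigenvalues of $A(z)$ stay away from zero, so $A(z)^\dagger$ converges.
2. It is continuous on each set where $\operatorname{rank}x$ and $\operatorname{rank}y$ are both constant. This is Lemma 4.3 with $u_k=w(x_k,y_k)$ and $x_k^\flat=y_k^\flat=0$.

We argue by downward induction on $m=\operatorname{rank}w\ge1$. The case $m=r$ is (a). Let $m<r$, and let $c$ be the support of $w$.

For small $\varepsilon>0$, both $x'=x+\varepsilon c$ and $y'=y+\varepsilon c$ have support $c$, and so does $w(x',y')$. By property 1, $J_0(x',y')\to J_0(x,y)$ as $\varepsilon\downarrow0$.

Since $c\ne0,e$, fact (F4) shows that $\mathcal G$ does not fix $c$. As $\mathcal G$ is connected, there are $T\in\mathcal G$ arbitrarily close to $I$ with $Tc\ne c$. The support of $w(Tx',y')$ dominates the two distinct rank-$m$ idempotents $Tc$ and $c$, so its rank exceeds $m$. By property 2, $J_0(Tx',y')\to J_0(x',y')$ as $T\to I$.

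By the induction hypothesis, $J_0(Tx',y')\in\partial_Bz(Tx',y')$. Thus there are points of differentiability arbitrarily close to $(x,y)$ whose Jacobians are arbitrarily close to $J_0(x,y)$.

*Necessity.* We have $J_0(0,0)=0$. At a point of differentiability $\xi$, Euler's identity gives $z'(\xi)\xi=z(\xi)$. Also $\|z(\xi)\|\ge\|\xi\|/C$, because $z$ is continuous, positively homogeneous and nonzero away from the origin. Hence $0\notin\partial_Bz(0,0)$.

Now let $p\ge2$, let $w$ be singular, and let $W=\lim J_0(x_k,y_k)\in\partial_Bz(x,y)$. Choose a spectral idempotent $f_k$ for the least eigenvalue of $w(x_k,y_k)$. Along a subsequence, $f_k\to f$ with $\langle f,w\rangle=0$, so $P_0f=f$. Then $J_0(x,y)^*f=0$, whereas $\|W^*f\|\ge\kappa$ by Lemma 4.4. Thus $W\ne J_0(x,y)$. □

**Remark.** Since $F$ is continuously differentiable, our consistency results carry over to the systems $\Phi_p=(\phi_p,F)$ and $\Phi_{p,t}=(\phi_{p,t},F)$. Suppose that $1<p<2$ and that $(x,y)$ is nonzero in each simple block. If every element of $\partial_B\Phi_p(x,y,\zeta)$ is nonsingular, then $\Phi_{p,t}'(x,y,\zeta)^{-1}$ exists and stays bounded for small $t$. No assumption on the convex hull is needed.

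## 5 Joint Jacobian Consistency

We now let the point move. The idea is to imitate the term $t^pe$ by slightly rotating the Jordan frames of $x$ and $y$. This requires three lemmas. The first holds uniformly in the condition numbers of $u$ and $u'$.

**Lemma 5.1.** *Let $1<p<2$, $s=\min(2,q/2)>1$ and $0<\varepsilon\le1/2$. Let $x=\sum\lambda_ic_i$ and $x'=\sum\lambda_ic_i'$ be spectral decompositions with $\|c_i-c_i'\|\le\varepsilon$. Suppose that $u,u'\in\operatorname{int}K$ satisfy*
$$|x|^p\preceq u,\qquad|x'|^p\preceq u',\qquad(1-\varepsilon)u\preceq u'\preceq(1+\varepsilon)u.$$
*Then $\|D(u)A(x)-D(u')A(x')\|\le C\varepsilon^{1-1/s}$.*

*Proof.* The integral representation of $G$ [2, Chapter V] gives
$$D(u)=\frac{\sin(\pi/p)}{\pi}\int_0^\infty\lambda^{1/p}P(u+\lambda e)^{-1}\,d\lambda.$$
Thus $D$ reverses order on $\operatorname{int}K$. It is also homogeneous of degree $-1/q$. Writing $D=D(u)$ and $D'=D(u')$, we obtain
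$$(1-\varepsilon)D^{-1}\preceq D'^{-1}\preceq(1+\varepsilon)D^{-1}.$$
For $N>0$, put $D_N=(D^{-1}+I/N)^{-1}$ and define $D_N'$ likewise. Then $\|D_N\|,\|D_N'\|\le N$ and $\|D_N-D_N'\|\le2\varepsilon N$.

It suffices to bound $g[\lambda_i,\lambda_j](DP_{ij}-D'P_{ij}')$ for each pair with $a_{ij}>0$. This term is unchanged when $x,x'$ are multiplied by $\rho>0$ and $u,u'$ by $\rho^p$. So we may assume $a_{ij}=1$. For $d>0$,
$$0\le d-\frac{dN}{d+N}=\frac{d^2}{d+N}\le N^{1-s}d^s.$$
Lemma 3.2(ii) therefore gives $\|(D-D_N)P_{ij}\|\le\sqrt2N^{1-s}$, and the same bound holds for the primed operators. Since $\|P_{ij}-P_{ij}'\|\le C\varepsilon$,
$$\|DP_{ij}-D'P_{ij}'\|\le C(N^{1-s}+\varepsilon N).$$
Take $N=\varepsilon^{-1/s}$. □

The next proof uses a Jordan-algebraic form of the Bures–Wasserstein transport map [3].

**Lemma 5.2.** *Let $a_1,\dots,a_n\in K$ have rank one, and put $v=\sum a_i$. Let $v'\in K$ have rank at most $n$, and put $\tau=\|v'-v\|$. Then $v'=\sum a_i'$, where $a_i'\in K$ has rank at most one and*
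$$\|a_i'-a_i\|\le2\sqrt{3r\tau\|a_i\|}+3r\tau.$$

*Proof.* Let $m=\operatorname{rank}v'$. Consider the $m$-th elementary symmetric function of the eigenvalues of $P(v'^{1/2})\sum T_ia_i$. It is analytic in $(T_1,\dots,T_n)\in\mathcal G^n$. By (F4) it is not identically zero, since $T_1a_1,\dots,T_ma_m$ can be aligned with the spectral idempotents in the support of $v'$. It is therefore nonzero on a dense set. By approximation and compactness, we may assume that $b=P(v'^{1/2})v$ has rank $m$. Then $b$ has the same support as $v'$.

Put $h=P(v'^{1/2})b^{-1/2}\in K$, taking the inverse on that support. By (F3), $P(h)v=v'$, and the elements $a_i'=P(h)a_i$ have rank at most one.

Let $\eta=h-e$. Since $\langle h,v\rangle=\operatorname{tr}b^{1/2}$ and $\langle h^2,v\rangle=\operatorname{tr}v'$,
$$\langle\eta^2,v\rangle=\operatorname{tr}v'+\operatorname{tr}v-2\operatorname{tr}b^{1/2}.$$
From $v\succeq v'-\tau e$ we get $b\succeq v'^2-\tau v'$. Eigenvalue monotonicity then gives $\operatorname{tr}b^{1/2}\ge\operatorname{tr}v'-r\tau$. Consequently $\langle\eta^2,a_i\rangle\le\langle\eta^2,v\rangle\le3r\tau$.

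Now $a_i'-a_i=2\eta\circ a_i+P(\eta)a_i$, and $\|P(\eta)a_i\|\le\operatorname{tr}P(\eta)a_i\le3r\tau$. Write $a_i=\|a_i\|f$ with $f$ primitive. By (2.1) and Jensen's inequality,
$$2\|\eta\circ f\|^2=\langle\eta^2,f\rangle+\langle\eta,f\rangle^2\le2\langle\eta^2,f\rangle.$$
Hence $\|\eta\circ a_i\|^2\le3r\tau\|a_i\|$. □

**Lemma 5.3.** *Let $c_1,\dots,c_r$ be a Jordan frame and $\alpha_1\ge\dots\ge\alpha_r\ge0$. Let $d_i\in K$ have rank at most one, with $\|d_i-c_i\|\le\varepsilon<1/r$. Then there is a Jordan frame $c_i'$ such that $\|c_i'-c_i\|\le C\varepsilon$ and*
$$(1-r\varepsilon)\sum\alpha_ic_i'\preceq\sum\alpha_id_i\preceq(1+r\varepsilon)\sum\alpha_ic_i'.$$

*Proof.* The element $s_j=d_1+\dots+d_j$ has rank at most $j$ and lies within $r\varepsilon$ of $c_1+\dots+c_j$. So it has exactly $j$ nonzero eigenvalues, all within $r\varepsilon$ of $1$. Its support $e_j$ therefore satisfies
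$$(1-r\varepsilon)e_j\preceq s_j\preceq(1+r\varepsilon)e_j.$$
These supports increase with $j$. With $e_0=0$, the differences $c_j'=e_j-e_{j-1}$ form a Jordan frame, and $\|c_j'-c_j\|\le C\varepsilon$. Multiply the last display by $\alpha_j-\alpha_{j+1}$, where $\alpha_{r+1}=0$, and sum over $j$. □

**Theorem 5.4.** *Let $1<p<2$ and $n_*=\operatorname{rank}x+\operatorname{rank}y$.*

(i) *If $n_*\ge r$, then $\phi_{p,t}$ is jointly Bouligand consistent at $(x,y)$.*

(ii) *If $n_*\ge r-1$, then $\phi_{p,t}$ is jointly Jacobian consistent at $(x,y)$.*

*In particular, on an SOC $K^n$, $n\ge3$, joint Jacobian consistency holds at every $(x,y)\ne(0,0)$.*

*Proof.* Let $(x_k,y_k)\to(x,y)$ and $t_k\downarrow0$. It suffices to find a subsequence along which $J_{t_k}(x_k,y_k)$ converges to an element of the required set. Put
$$u_k=w(x_k,y_k)+t_k^pe,\qquad b_k=w(x_k^\flat,y_k^\flat),\qquad N_k=D(u_k)M(x_k^\flat,y_k^\flat).$$
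By Lemma 3.2 we may assume $N_k\to N$. Lemma 4.3 then gives
$$J_{t_k}(x_k,y_k)\to J_0(x,y)+N. \tag{5.1}$$

If $n_*\ge r$, set $\kappa_k=1$. If $n_*=r-1$, set $\kappa_k=\sup\{\kappa:\kappa b_k\preceq u_k\}\ge1$. We may assume $\kappa_k\to\kappa\in[1,\infty]$.

Lemma 3.2(i) and homogeneity give $\|N_k\|\le4\rho^{-1/q}$ whenever $\rho b_k\preceq u_k$. So if $\kappa=\infty$, then $N=0$, and Theorem 4.2 finishes the proof.

Assume $\kappa<\infty$. The element $v_k'=u_k-\kappa_kb_k$ lies in $K$ and has rank at most $n_*$. Both $v_k'$ and $v_k=w(x_k,y_k)-b_k$ tend to $w$. Moreover, $v_k$ is the sum of the $n_*$ spectral terms of $|x_k|^p$ and $|y_k|^p$ whose eigenvalues stay away from zero.

Write the spectral decompositions
$$x_k+(\kappa_k^{1/p}-1)x_k^\flat=\sum\lambda_ic_i,\qquad y_k+(\kappa_k^{1/p}-1)y_k^\flat=\sum\nu_if_i,$$
using the frames of $x_k$ and $y_k$ and suppressing the index $k$. Apply Lemma 5.2 to $v_k$ and $v_k'$, and leave the vanishing terms unchanged. This gives $d_i,\tilde d_i\in K$ of rank at most one such that
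$$d_i-c_i\to0,\qquad\tilde d_i-f_i\to0,\qquad\sum|\lambda_i|^pd_i+\sum|\nu_i|^p\tilde d_i=u_k.$$

Apply Lemma 5.3 to each of the two sums, obtaining frames $c_i'$ and $f_i'$. Put $x_k'=\sum\lambda_ic_i'$ and $y_k'=\sum\nu_if_i'$. Then $(x_k',y_k')\to(x,y)$, and $w_k'=w(x_k',y_k')$ satisfies
$$(1-\varepsilon_k)u_k\preceq w_k'\preceq(1+\varepsilon_k)u_k,\qquad\varepsilon_k\to0.$$
In particular, $z$ is differentiable at $(x_k',y_k')$ for large $k$.

The vanishing part of $x_k'$ has the same eigenvalues as $\kappa_k^{1/p}x_k^\flat$, and the distance between their frames tends to zero. The $p$-th powers of their absolute values are dominated by $w_k'$ and $u_k$, respectively. The same holds for $y$. Lemma 5.1 therefore gives
$$D(w_k')M(x_k'^{\flat},y_k'^{\flat})=\kappa_k^{1/q}N_k+o(1).$$
By Lemma 4.3, $J_0(x_k',y_k')\to J_0(x,y)+\kappa^{1/q}N$. Hence this limit belongs to $\partial_Bz(x,y)$.

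In case (i) we have $\kappa=1$, so it is the limit in (5.1). In case (ii), the limit in (5.1) lies on the segment joining it to $J_0(x,y)\in\partial z(x,y)$. □

We next show that the origin cannot always be included. For the rest of this section, $V$ is the algebra of $K^n$, $n\ge3$. For a primitive idempotent $c$, put
$$\bar c=e-c,\qquad\Pi_c=P(c),\qquad H_c=I-\Pi_c-\Pi_{\bar c},\qquad R_c=I-2\Pi_c.$$
The projection $\Pi_c$ has rank one, and $H_c$ has rank $n-2$.

Fix primitive idempotents $a,b$ with $\langle a,b\rangle=1-\delta$, where $\delta>0$ is small. Then $\|a-b\|=\sqrt{2\delta}$. For an operator $W$ on $V$, define
$$\ell_a(W)=\operatorname{Tr}W-(1+\delta)\langle a,Wa\rangle+\delta^{-1/3}\langle b-a,(W-W^*)a\rangle.$$
Define $\ell_b$ by exchanging $a$ and $b$, and put $\ell([W_1,W_2])=\ell_a(W_1)+\ell_b(W_2)$. The norm of $\ell$ is bounded independently of $\delta$. We require $\delta+2\sqrt2\,\delta^{1/6}<1$.

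**Lemma 5.5.** *Let $p_k\downarrow1$, $u_k\in\operatorname{int}K$ and $|x_k|^{p_k}\preceq u_k$. Form $W_k=D(u_k)A(x_k)$ with exponent $p_k$. Then $\limsup\ell_a(W_k)\le n-1+\delta$. If $\ell_a(W_k)\to n-1+\delta$, then $W_k\to R_a$ and $|x_k|^{p_k}/\operatorname{tr}|x_k|^{p_k}\to\bar a$.*

*Proof.* We suppress $k$, pass to subsequences as needed, and assume $x\ne0$. Write
$$x=\lambda_1\bar c+\lambda_2c,\quad|\lambda_1|\ge|\lambda_2|,\qquad u^{1/p}=\sigma_1\bar f+\sigma_2f,\quad\sigma_1\ge\sigma_2>0.$$
By (F2), $|\lambda_i|\le\sigma_i$. The functions $\theta_p(\nu)=(1-|\nu|^p)/(1-\nu)$, with $\theta_p(1)=p$, converge uniformly on $[-1,1]$ as $p\downarrow1$. Their limit is $1$ for $\nu\ge0$ and $(1+\nu)/(1-\nu)$ for $\nu<0$. We have
$$A(x)=\operatorname{sgn}(\lambda_1)|\lambda_1|^{p-1}\big(p\Pi_{\bar c}+\theta_p(\lambda_2/\lambda_1)H_c\big)+p\operatorname{sgn}(\lambda_2)|\lambda_2|^{p-1}\Pi_c,$$
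$$D(u)=p^{-1}\sigma_2^{1-p}\Pi_f+\sigma_1^{1-p}\big(I-\Pi_f+o(1)\big).$$

Denote the limits of $c$ and $f$ by the same letters. We claim that every limit $W$ of $W_k$ has the form
$$W=\rho S+(1-\rho)\Pi_fS,\qquad S=\pm\mu(\Pi_{\bar c}+\theta H_c)+\mu'\Pi_c. \tag{5.2}$$
Here $\rho,\mu\in[0,1]$, the sign is that of $\lambda_1$, and
$$\theta=\lim\theta_p(\lambda_2/\lambda_1)\in[0,1],\qquad\mu'=\lim\operatorname{sgn}(\lambda_2)(|\lambda_2|/\sigma_2)^{p-1}\in[-1,1].$$

Case (1). If $|\lambda_1|/\sigma_2$ is bounded, take $S=\lim\sigma_2^{1-p}A(x)$ and $\rho=\lim(\sigma_2/\sigma_1)^{p-1}$.

Case (2). Suppose $|\lambda_1|/\sigma_2\to\infty$. Since $|\lambda_1|^p\langle f,\bar c\rangle\le\sigma_2^p$,
$$\|(I-\Pi_c)f\|^2\le2\langle f,\bar c\rangle\le2(\sigma_2/|\lambda_1|)^p.$$
Thus $f-c\to0$, and
$$\|\sigma_2^{1-p}\Pi_fA(x)(I-\Pi_c)\|\le p\sqrt2\,(\sigma_2/|\lambda_1|)^{1-p/2}\to0.$$
This gives (5.2) with $\rho=1$ and $\mu=\lim(|\lambda_1|/\sigma_1)^{p-1}$.

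Since $S$ is a self-adjoint contraction,
$$\ell_a(S)=\operatorname{Tr}((I-\Pi_a)S)-\delta\langle a,Sa\rangle\le n-1+\delta,$$
with equality only for $S=R_a$. Since $\Pi_fS$ is a contraction of rank at most one,
$$\ell_a(\Pi_fS)\le1+\delta+2\sqrt2\,\delta^{1/6}<2\le n-1.$$
Hence $\ell_a(W)\le n-1+\delta$, and equality forces $\rho=1$ and $S=R_a$.

In that case, the $n-1\ge2$ eigenvalues $\pm\mu,\pm\mu\theta$ share a sign, while $R_a$ has only one negative eigenvalue. So the sign is positive, $\mu=\theta=1$, $\mu'=-1$ and $c=a$. Eventually $\lambda_1>0>\lambda_2$, and then $\theta=1$ implies $\lambda_2/\lambda_1\to0$. This proves the last assertion. □

**Theorem 5.6.** *For each $n\ge3$ there is $p_0>1$ such that, for $1<p<p_0$, the function $\phi_{p,t}$ on $K^n$ is not jointly Jacobian consistent at $(0,0)$.*

*Proof.* For $\rho>0$ we have $J_{\rho t}(\rho x,\rho y)=J_t(x,y)$. Hence the maximum of $\ell$ on $\partial z(0,0)$ is
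$$m_p=\sup\{\ell(J_0(x,y)):w(x,y)\in\operatorname{int}K\},$$
and it suffices to find one triple $(x,y,t)$ with $\ell(J_t(x,y))>m_p$. Suppose that there is no such triple along some sequence $p\downarrow1$.

For $x=\bar a-(p-1)a$ and $y=\bar b-(p-1)b$, we have $w\to\bar a+\bar b\in\operatorname{int}K$ and $J_0\to[R_a,R_b]$. Thus $\liminf m_p\ge2(n-1+\delta)$.

Now choose $(x,y)$, depending on $p$, with $w\in\operatorname{int}K$, $\operatorname{tr}w=1$ and $\ell(J_0(x,y))\ge m_p-(p-1)^2$. By Lemma 5.5, along a subsequence,
$$J_0(x,y)\to[R_a,R_b],\qquad w\to\hat w=\omega\bar a+(1-\omega)\bar b,\qquad\omega\in[0,1].$$
Let $f$ be the spectral idempotent for the least eigenvalue of $\hat w$. Put $\alpha=\langle f,a\rangle$ and $\beta=\langle f,b\rangle$. Testing $\hat w$ against $a$ and $b$ gives
$$\omega(1-\alpha)+(1-\omega)(1-\beta)=\lambda_{\min}(\hat w)\le\delta\min(\omega,1-\omega).$$
Hence $\alpha,\beta\in[1-\delta,1]$. For $\omega\in\{0,1\}$, this follows because $f\in\{a,b\}$. Direct calculation yields
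$$\begin{aligned}\ell(\Pi_f[R_a,R_b])&=2-(1-\delta)(\alpha^2+\beta^2)+2\delta^{-1/3}\big[(\alpha-\beta)^2-\delta(\alpha^2+\beta^2)\big]\\&=-4\delta^{2/3}+O(\delta).\end{aligned} \tag{5.3}$$

Let $\sigma_1\ge\sigma_2$ be the eigenvalues of $z(x,y)$. Eventually $\sigma_2/\sigma_1\le\delta$. Take $t=\sigma_2$ in (3.2). Then $q\varepsilon_{22}=q(1-2^{-1/q})\to\log2$. Since $q\chi_t(s)\le t/s$ for $s\ge t$,
$$0\le q\varepsilon_{11}\le q\varepsilon_{12}\le\frac{\sigma_2\log(\sigma_1/\sigma_2)}{\sigma_1-\sigma_2}\le2\delta\log(1/\delta).$$
Combining these bounds with (3.2) and (5.3), we obtain
$$\liminf q\big(\ell(J_t)-\ell(J_0)\big)\ge4(\log2)\,\delta^{2/3}-O(\delta\log(1/\delta)).$$
The implied constant depends only on $n$. Fix $\delta$ so small that the right side is positive. Since $q(p-1)^2\to0$, we eventually have $\ell(J_t(x,y))>m_p$, a contradiction. □

## 6 Estimation of the Distance Between $\phi_{p,t}'$ and $\partial\phi_p$

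Lemma 4.1 also identifies a nearest point of the generalized Jacobian. Write $\Delta(t)=\operatorname{dist}(\phi_{p,t}'(x,y),\partial\phi_p(x,y))$.

**Theorem 6.1.** *For every $p>1$ and $t>0$,*
$$\Delta(t)=\|J_t-J_0\|=\|E_tJ_0\|. \tag{6.1}$$
*Under either condition of Theorem 4.5, this is also the distance to $\partial_B\phi_p(x,y)$. At the origin, $\Delta(t)=0$. Elsewhere, let $\sigma$ be the least positive eigenvalue of $z(x,y)$.*

(i) *If $w\in\operatorname{int}K$, then $\Delta(t)\le\|J_0\|(t/\sigma)^p/q$, and $\Delta(t)/t^p$ has a positive finite limit as $t\downarrow0$.*

(ii) *If $w$ is singular, then $\Delta(t)/t$ has a positive finite limit as $t\downarrow0$.*

(iii) *In both cases $\Delta(t)\le\|J_0\|\,t/\sigma$. For $p\le2$, this gives $\Delta(t)\le4t/\sigma$, independently of the cone.*

*Proof.* For $W\in\partial z(x,y)$, Theorem 3.1 and Lemma 4.1 give
$$\|J_t-W\|\ge\|(I-P_0)(J_t-W)\|=\|J_t-J_0\|.$$
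Equality holds at $W=J_0$. This proves (6.1) and the statement about $\partial_B$. At the origin, $J_t=J_0=0$.

Since $\chi_t$ decreases, every $\varepsilon_{ij}$ in (3.2) is at most
$$\frac1\sigma\int_0^\sigma\chi_t(s)\,ds=\frac{\sigma+t-(\sigma^p+t^p)^{1/p}}{\sigma}\le\frac t\sigma.$$
Together with Lemma 3.2, this proves (iii).

If $w\in\operatorname{int}K$, then $\varepsilon_{ij}\le\chi_t(\sigma)\le(t/\sigma)^p/q$, and $E_t/t^p$ tends to an invertible operator. Also $J_0\ne0$ by Euler's identity. This proves (i).

Suppose that $w$ is singular and nonzero. Then $\varepsilon_{ij}/t\to1/\sigma_i$ when $\sigma_i>0=\sigma_j$, and $\varepsilon_{ij}/t\to0$ when both eigenvalues are positive. So the limit of $E_t/t$ is invertible on the Peirce space $V(c,1/2)$ and vanishes on its complement. The operators $D(w)$, $A(x)$ and $A(y)$ preserve this space, and $D(w)$ is invertible on it. If, say, $x\ne0$, then $A(x)$ is nonzero on it by (F1). This proves (ii). □

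**Remark.** On $K^n$, $n\ge3$, the nonzero points of nondifferentiability are $(\alpha c,\beta c)$ with $c$ primitive. There $\sigma=(|\alpha|^p+|\beta|^p)^{1/p}$, and (6.1) becomes
$$\Delta(t)=\sqrt{|\alpha|^{2p-2}+|\beta|^{2p-2}}\;\frac{\sigma+t-(\sigma^p+t^p)^{1/p}}{\sigma^p}.$$
At these points the bound in [9, Theorem 5.3] is exactly $p$ times the true distance.

## 7 Conclusions

The smoothed generalized FB function is Jacobian consistent on every symmetric cone for every $p>1$, and its distance to the generalized Jacobian is given by (6.1). On an irreducible cone, the convex hull can be omitted at a point of nondifferentiability exactly when $p<2$ and the point is nonzero. For $1<p<2$, the point may also move with the parameter whenever $\operatorname{rank}x+\operatorname{rank}y\ge r-1$. On $K^n$, $n\ge3$, with $p$ sufficiently close to $1$, this condition is also necessary. We have not determined the optimal $p_0$ in Theorem 5.6, nor whether the rank condition is necessary for cones of higher rank.

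## References

[1] K.M.R. Audenaert and F. Hiai, On matrix inequalities between the power means: counterexamples, *Linear Algebra Appl.* 439 (2013) 1590–1604.

[2] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[3] R. Bhatia, T. Jain and Y. Lim, On the Bures–Wasserstein distance between positive definite matrices, *Expo. Math.* 37 (2019) 165–191.

[4] J.V. Burke, T. Hoheisel and C. Kanzow, Gradient consistency for integral-convolution smoothing functions, *Set-Valued Var. Anal.* 21 (2013) 359–376.

[5] J.S. Chen, S. Pan and T.C. Lin, A smoothing Newton method based on the generalized Fischer-Burmeister function for MCPs, *Nonlinear Anal.* 72 (2010) 3739–3758.

[6] X. Chen, Smoothing methods for nonsmooth, nonconvex minimization, *Math. Program.* 134 (2012) 71–99.

[7] X. Chen, L. Qi and D. Sun, Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities, *Math. Comput.* 67 (1998) 519–540.

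[8] X. Chi, Z. Wan and Z. Hao, The Jacobian consistency of a one-parametric class of smoothing functions for SOCCP, *Abstr. Appl. Anal.* 2013 (2013), Article ID 965931.

[9] X. Chi, Z. Wan and Z. Zhu, The Jacobian consistency of a smoothed generalized Fischer-Burmeister function for the second-order cone complementarity problem, *Pacific J. Optim.* 11 (2015).

[10] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.

[11] S. Hayashi, N. Yamashita and M. Fukushima, A combined smoothing and regularization method for monotone second-order cone complementarity problems, *SIAM J. Optim.* 15 (2005) 593–615.

[12] U. Hirzebruch, Der Min-Max-Satz von E. Fischer für formal-reelle Jordan-Algebren, *Math. Ann.* 186 (1970) 65–69.

[13] L. Kong, J. Sun and N. Xiu, A regularized smoothing Newton method for symmetric cone complementarity problems, *SIAM J. Optim.* 19 (2008) 1028–1047.

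[14] H. Ogasawara and Y. Narushima, The Jacobian consistency of a smoothed Fischer-Burmeister function associated with second-order cones, *J. Math. Anal. Appl.* 394 (2012) 231–247.

[15] S. Pan, S. Kum, Y. Lim and J.S. Chen, On the generalized Fischer-Burmeister merit function for the second-order cone complementarity problem, *Math. Comput.* 83 (2014) 1143–1171.

[16] D. Sun and J. Sun, Löwner's operator and spectral functions in Euclidean Jordan algebras, *Math. Oper. Res.* 33 (2008) 421–445.

[17] Y. Zhang and L. Gao, A new generalized FB complementarity function for symmetric cone complementarity problems, *Commun. Math. Res.* 32 (2016) 39–46.
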